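\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\hI}{\widehat{\mathcal{I}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\AL}{\mathscr{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{False local minima of exact augmented Lagrangians for semilinear isoperimetric problems: a sharp dimension threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dolgopolik's exact augmented Lagrangian for multidimensional isoperimetric problems is a function of the mixed derivative $D_1\cdots D_n u$ of the unknown. We determine when its local minima give local solutions of the original problem in $W^{1,2}$, for smooth scalar semilinear problems on the $n$-dimensional cube whose nonlinearities have bounded second derivatives. Consider a local minimum that is feasible and at which the derivative of the constraint is nonzero. If $n\le3$, it is a local solution. In higher dimensions, a feasible perturbation of small norm $t$ can lower the objective by at most $\exp(-\varkappa/t^2)$ if $n=4$, and by at most $Ct^{4(n-1)/(n-4)}$ if $n\ge5$. For every $n\ge4$ we construct a problem whose augmented Lagrangian is globally exact and yet has, for all large penalty parameters, a strict local minimum that is not a local solution. The examples attain the bound for $n=4$ up to the value of $\varkappa$. For $n\ge5$ they realise every integer order of decrease that the bound permits.
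\end{abstract}

\section{Introduction}

Exact augmented Lagrangians were introduced by Di Pillo and Grippo \cite{DPG} to replace a constrained problem by one unconstrained minimization in the primal and dual variables. Dolgopolik extended their theory to Hilbert spaces in \cite{D1} and applied it to variational problems in \cite{D2}. The augmented Lagrangian contains the gradients of the objective and the constraints. To make these explicit, \cite{D2} uses the transition into the space of derivatives, a device employed by Demyanov \cite{Dem} in one dimension and carried over to boxes in $\R^n$ in \cite{D0}. The new unknown is the mixed derivative $v=D_1\cdots D_n(u-\overline u)$, where $\overline u$ carries the boundary values.

For $n=1$ this substitution is an isomorphism. For $n\ge2$ it replaces $W_0^{1,2}$ by a smaller space with a stronger norm. Two theorems on isoperimetric problems are given in \cite{D2}, and both assume that all KKT points lie in the smaller space. Theorem~4 of \cite{D2} concludes that local minima of the augmented Lagrangian are local solutions of the original problem. It requires certain sublevel sets to be bounded in the stronger norm, and whether this can happen for $n\ge2$ is left open there. It cannot (Proposition~\ref{prp:unbounded} below). Theorem~5 of \cite{D2} does apply for $n\ge2$, but it yields only local solutions of the transformed problem. Our goal is to find out how far this conclusion can be improved.

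We answer this question for smooth scalar semilinear problems on a cube. If $n\le3$, the assumption on KKT points is automatic, and one does get local solutions of the original problem. If $n\ge4$, neither statement is true. There are then \emph{false} local minima, even when all assumptions of \cite[Thm.~5]{D2} hold (Theorem~\ref{thm:lower}). We also bound the decrease of the objective that a local minimum can hide (Theorem~\ref{thm:upper}). In dimension four only a decrease like $\exp(-\varkappa/t^2)$, or a smaller one, can be hidden. For $n\ge5$ a decrease of integer order $p$ can be hidden if and only if
\[
  p\ge p_n:=\frac{4(n-1)}{n-4}.
\]
These statements concern feasible local minima at which the constraint is regular.

The closest earlier result is the theorem of Brezis and Nirenberg \cite{BN} that $C^1$ local minimizers of semilinear functionals on smooth domains are $W_0^{1,2}$ local minimizers; see \cite{GPM,GPS,Teh} for extensions. We borrow from \cite{BN} the idea of minimizing over a small ball and studying the regularity of the minimizer. For $n\ge4$ this minimizer need not belong to the smaller space at all, so we approximate it. The approximation uses energy-type hyperbolic crosses, as in the work of Bungartz and Griebel \cite{BG} and Griebel and Knapek \cite{GK}. It is known in that literature that smooth data do not guarantee mixed regularity on a cube \cite{DSS}. For Poisson's equation with a constant right-hand side the threshold $n=3$ can be read off from the sine series, and we claim no novelty for this. The false local minima and the matching bounds appear to be new. The more recent paper \cite{D3} obtains global exactness of penalty functions in infinite dimensions from well-posedness, in a fixed space.

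Section~\ref{sect:prelim} collects definitions and auxiliary estimates. The upper bounds are proved in Section~\ref{sect:upper}, and the examples are constructed in Section~\ref{sect:lower}.

\section{Preliminaries}\label{sect:prelim}

The symbols $C$ and $\varkappa$ denote positive constants that may change from line to line, and $\N=\{1,2,\ldots\}$.

\subsection{The space of derivatives}

Let $E=(0,\pi)^n$. We equip $W=W_0^{1,2}(E)$ with the inner product $\langle u,w\rangle=\int_E\nabla u\cdot\nabla w$ and the corresponding norm $\|\cdot\|$. The norm of $L^q$ is denoted by $\|\cdot\|_q$. Let $M=MW_0^{n,2}(E)$ be the closure of $C_0^\infty(E)$ in the norm $\|u\|_M=\|D_1\cdots D_nu\|_2$. Let $X\subset L^2(E)$ consist of the functions whose integral in each single variable vanishes a.e. By \cite[Thms.~2 and 3]{D0} the operator
\[
  (\A v)(x)=\int_0^{x_1}\!\!\cdots\int_0^{x_n}v(s)\,ds
\]
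is an isometry of $X$ onto $M$. In particular, $\|u\|_\infty\le C\|u\|_M$.

For $k\in\N^n$ put $\Pi(k)=k_1\cdots k_n$, and let $\widehat u(k)$ be the coefficient of $u$ with respect to $(2/\pi)^{n/2}\prod_i\sin k_ix_i$. The functions $\prod_i\cos k_ix_i$, $k\in\N^n$, form an orthogonal basis of $X$. Hence
\begin{equation}\label{eq:norms}
  \|u\|^2=\sum_k|k|^2\,\widehat u(k)^2,\qquad
  \|u\|_M^2=\sum_k\Pi(k)^2\,\widehat u(k)^2,
\end{equation}
and $u\in M$ exactly when the second sum is finite. The embedding $M\subset W$ is continuous and dense.

\subsection{Isoperimetric problems and their augmented Lagrangians}

We study the problem
\begin{equation}\label{prob}
\begin{split}
  &\min_{u\in\overline u+W}\ \I_0(u)=\int_E\Big(\frac12|\nabla u|^2+V(u,x)\Big)dx\\
  &\text{subject to}\quad \I_1(u)=\int_EG(u,x)\,dx-\zeta=0
\end{split}
\end{equation}
under the assumption
\begin{equation}\tag{A}
  \overline u\in C^\infty(\overline E),\quad V,G\in C^\infty(\R\times\overline E),\quad V_{uu}\text{ and }G_{uu}\text{ are bounded}.
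\end{equation}
Then $\I_0$ and $\I_1$ have Lipschitz derivatives on $\overline u+W$. Moreover, $\I_0$ is weakly sequentially lower semicontinuous and $\I_1$ is weakly sequentially continuous. A feasible point $u$ is \emph{regular} if $\I_1'(u)\ne0$. A pair $(u,\lambda)$ is a \emph{KKT point} if $u$ is feasible and $\I_0'(u)+\lambda\I_1'(u)=0$ on $W$.

Put $\hI_i(v)=\I_i(\overline u+\A v)$. The \emph{transformed problem} is to minimize $\hI_0$ on $X$ subject to $\hI_1=0$. The augmented Lagrangian of \cite[Sect.~3.2]{D2} is
\begin{gather*}
  \AL(v,\lambda,c)=\hI_0(v)+\lambda\hI_1(v)+\frac c2(1+\lambda^2)\hI_1(v)^2+\frac12\omega(v,\lambda)^2,\\
  \omega(v,\lambda)=\big\langle\nabla\hI_1(v),\nabla\hI_0(v)+\lambda\nabla\hI_1(v)\big\rangle_X .
\end{gather*}
It is \emph{globally exact} if, for all large $c$, its global minimizers are precisely the pairs $(v,\lambda)$ for which $u=\overline u+\A v$ solves \eqref{prob} and $(u,\lambda)$ is a KKT point.

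For a problem that satisfies (A) and has a global solution, \cite[Thm.~5]{D2} can be stated as follows. Suppose that
\begin{enumerate}
\item[(D1)] every KKT point $(u,\lambda)$ of \eqref{prob} has $u\in\overline u+M$;
\item[(D2)] for each $\gamma$ there is $r>0$ such that $\{u\in\overline u+W\mid\I_0(u)+r\I_1(u)^2\le\gamma\}$ is bounded;
\item[(D3)] $\|\nabla\hI_1(v)\|_2$ stays away from zero when $\A v$ ranges over a bounded subset of $W$;
\item[(D4)] $\AL(\cdot,c)$ attains its infimum for an unbounded set of $c>0$.
\end{enumerate}
Then $\AL$ is \emph{completely exact} for the transformed problem. In particular, it is globally exact, and for each $\gamma$ and all large $c$ every local minimizer of $\AL(\cdot,c)$ with value at most $\gamma$ is a KKT point and gives a local solution of the transformed problem.

\begin{definition}
The \emph{defect} of a feasible point $u_*$ is the function
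\[
  \delta(t)=\I_0(u_*)-\min\big\{\I_0(u)\bigm|u\text{ is feasible},\ \|u-u_*\|\le t\big\},\qquad t>0.
\]
A local minimum $(v_*,\lambda_*)$ of $\AL(\cdot,c)$ is \emph{regular} if $u_*=\overline u+\A v_*$ is feasible and regular. A regular local minimum is \emph{false} if $\delta(t)>0$ for all $t>0$, that is, if $u_*$ is not a local solution of \eqref{prob}.
\end{definition}

We first answer the question in \cite[Remark~4(iii)]{D2}. The argument does not use the form of the integrands.

\begin{proposition}\label{prp:unbounded}
Let $n\ge2$, let $\I_0$ and $\I_1$ be continuous on $\overline u+W$, and let $\gamma$ exceed the optimal value. Then for every $c>0$ the set $\{y\in M\mid\I_0(\overline u+y)+c\I_1(\overline u+y)^2\le\gamma\}$ is unbounded in $M$.
\end{proposition}

\begin{proof}
By continuity and density the set contains $y_0+\{y\in M\mid\|y\|\le\rho\}$ for some $y_0\in M$ and $\rho>0$. For $y=\prod_i\sin jx_i$ one has $\|y\|_M/\|y\|=j^{n-1}/\sqrt n$, which tends to infinity with $j$.
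\end{proof}

Our examples have linear constraints. In this case $\AL$ is easily compared with the objective.

\begin{lemma}\label{lem:linear}
Let $\I_0$ have a Lipschitz derivative on $\overline u+W$, and let $G(u,x)=h(x)u$ with $0\ne h\in L^2(E)$. Let $e\in M$ represent the functional $y\mapsto\int_Ehy$ on $M$. There is $c_*$ such that for all $c\ge c_*$, $v\in X$ and $\lambda\in\R$, with $u=\overline u+\A v$ and $r=\I_1(u)$, one has
\begin{equation}\label{eq:linear}
  \AL(v,\lambda,c)\ge\I_0\big(u-r\|e\|_M^{-2}e\big)+r^2+\tfrac14\omega(v,\lambda)^2 .
\end{equation}
Consequently, for $c\ge c_*$:
\begin{enumerate}
\item the global minimizers of $\AL(\cdot,c)$ correspond precisely to the global solutions of \eqref{prob} that lie in $\overline u+M$, taken with their multipliers;
\item a strict local solution of the transformed problem, taken with its multiplier, is a strict local minimizer of $\AL(\cdot,c)$.
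\end{enumerate}
\end{lemma}

\begin{proof}
Here $\omega=\I_0'(u)[e]+\lambda\|e\|_M^2$, and the point $y=u-r\|e\|_M^{-2}e$ is feasible. Since $\I_0(y)\le\I_0(u)-r\|e\|_M^{-2}\I_0'(u)[e]+Cr^2$, we get
\[
  \AL\ge\I_0(y)+\|e\|_M^{-2}r\omega+\Big(\frac c2-C\Big)r^2+\frac12\omega^2,
\]
which gives \eqref{eq:linear}. If $r=\omega=0$, then $\AL=\I_0(u)$. The equation $\omega(v,\lambda)=0$ has a unique root $\lambda$, and at a local solution of the transformed problem this root is the multiplier. Finally, the feasible points in $\overline u+M$ are dense in the feasible set. Both statements follow from these facts and \eqref{eq:linear}.
\end{proof}

\subsection{The Dirichlet problem on a cube}

Let $\Gamma$ be the inverse of $-\Delta$ with zero boundary values. It preserves positivity and maps $L^q$ to $L^r$ whenever $0\le1/q-1/r<2/n$. Finitely many applications of this fact give the following standard estimate. If $w\in W$, $\tau\ge0$ and $K>0$, then
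\begin{equation}\label{eq:Linfty}
  |\Delta w|\le K(|w|+\tau)\ \text{ a.e.}\quad\Longrightarrow\quad\|w\|_\infty\le C(n,K)\big(\|w\|_2+\tau\big).
\end{equation}

Put $d(s)=\min\{s,\pi-s\}$. For $f\in C^\infty(E)$ and $0\le j\le n$ define
\[
  |f|_j=\max_{\alpha\in\{0,1\}^n,\ |\alpha|\le j}\ \sup_{x\in E}\,|D^\alpha f(x)|\prod_{i=1}^nd(x_i)^{(1-1/n)\alpha_i}.
\]
The product and chain rules distribute the distinct derivatives in $D^\alpha$ among the factors. Hence $|f_1f_2|_j\le C|f_1|_j|f_2|_j$. For the same reason, if $\Phi\in C^\infty(\R^2\times\overline E)$, then $|\Phi(f_1,f_2,\cdot)|_j$ is bounded in terms of $\Phi$, $|f_1|_j$ and $|f_2|_j$.

\begin{lemma}\label{lem:green}
For $f\in C^\infty(E)$, $1\le j\le n$ and $k\in\N^n$ one has
\[
  |\Gamma f|_j\le C|f|_{j-1},\qquad|\widehat f(k)|\le C|f|_n/\Pi(k),
\]
whenever the right-hand sides are finite. The constant depends only on $n$.
\end{lemma}

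We postpone the proof to the appendix.

\begin{proposition}\label{prp:KKT}
Under assumption (A), every KKT point $(u_*,\lambda_*)$ of \eqref{prob} satisfies $|u_*|_n<\infty$. If $n\le3$, then (D1) holds.
\end{proposition}

\begin{proof}
We have $u_*-\overline u=\Gamma f$ with $f=\Delta\overline u-V_u(u_*,\cdot)-\lambda_*G_u(u_*,\cdot)$. By \eqref{eq:Linfty} the function $u_*$ is bounded, and by interior elliptic regularity it is smooth in $E$. If $|u_*|_{j-1}$ is finite, then so is $|f|_{j-1}$, and hence so is $|u_*|_j$ by Lemma~\ref{lem:green}. Thus $|u_*|_n$ and $|f|_n$ are finite. The coefficients of $u_*-\overline u$ are therefore $O(|k|^{-2}\Pi(k)^{-1})$. It remains to use \eqref{eq:norms} and the convergence of $\sum_k|k|^{-4}$ for $n\le3$.
\end{proof}

\section{Upper bounds on the defect}\label{sect:upper}

In this section we show that a local minimum of the augmented Lagrangian is always close to being a local solution. Conditions (D1)--(D4) are not needed.

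\begin{theorem}\label{thm:upper}
Let (A) hold, and let $(v_*,\lambda_*)$ be a regular local minimum of $\AL(\cdot,c)$ for some $c>0$. Then the defect of $u_*=\overline u+\A v_*$ has the following properties for all sufficiently small $t$:
\begin{enumerate}
\item $\delta(t)=0$, if $n\le3$;
\item $\delta(t)\le\exp(-\varkappa/t^2)$, if $n=4$;
\item $\delta(t)\le Ct^{p_n}$, if $n\ge5$.
\end{enumerate}
\end{theorem}

The proof requires an approximation lemma. For real $N\ge2$ put $\Lambda(N)=\log N$ if $n=4$, and $\Lambda(N)=N^{(n-4)/(n-1)}$ if $n\ge5$.

\begin{lemma}\label{lem:cross}
Let $n\ge4$, and let $w\in W$ satisfy $|\widehat w(k)|\le|k|^{-2}\Pi(k)^{-1}$ for all $k$. For each $N\ge2$ there is $w_N\in M$ with
\[
  \|w_N\|_M^2\le C\Lambda(N),\qquad\|w-w_N\|^2\le C\Lambda(N)N^{-2}.
\]
\end{lemma}

\begin{proof}
Put $P(k)=\Pi(k)/|k|_\infty$ and $m=n-1$. Summing first over a largest coordinate of $k$ gives
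\[
  \sum_{P(k)\le N}|k|^{-4}\le C\sum_{l\in\N^m,\ \Pi(l)\le N}|l|_\infty^{-3}.
\]
The terms with $|l|_\infty\le N^{1/m}$ contribute at most $C\sum_{j\le N^{1/m}}j^{m-4}\le C\Lambda(N)$. The number of $l$ with $|l|_\infty=j$ and $\Pi(l)\le N$ does not exceed
\[
  m\sum_{l'\in\{1,\ldots,j\}^{m-1}}\Big(\frac N{j\,\Pi(l')}\Big)^{1-1/m}\le CN^{1-1/m}.
\]
So the terms with $|l|_\infty>N^{1/m}$ contribute at most $CN^{1-3/m}\le C\Lambda(N)$. Therefore $\sum_{P(k)\le N}|k|^{-4}\le C\Lambda(N)$.

Let $w_N$ be the part of the sine series of $w$ with $P(k)\le N$. The first inequality now follows from \eqref{eq:norms}. Since $|k|^2\widehat w(k)^2\le n|k|^{-4}P(k)^{-2}$, we also have
\[
  \|w-w_N\|^2\le C\sum_{j\ge0}(2^jN)^{-2}\Lambda(2^{j+1}N)\le C\Lambda(N)N^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Part 1. Local optimality in $M$.}
By regularity and the density of $M$ we have $\nabla\hI_1(v_*)\ne0$. So for $v$ near $v_*$ the equation $\omega(v,\lambda)=0$ has a unique root $\lambda(v)$, which is continuous in $v$. Minimality in $\lambda$ gives $\lambda_*=\lambda(v_*)$. For feasible $v$ we have $\AL(v,\lambda(v),c)=\hI_0(v)$. Hence there is $r>0$ such that
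\begin{equation}\label{eq:Mlocal}
  \I_0(u_*+y)\ge\I_0(u_*)\quad\text{if}\quad y\in M,\ \ \|y\|_M\le r,\ \ \I_1(u_*+y)=0.
\end{equation}
By the multiplier rule in $M$ and density, $(u_*,\lambda_*)$ is a KKT point of \eqref{prob}. Fix $e\in C_0^\infty(E)$ with $\I_1'(u_*)[e]=1$. Then $\I_1'(u)[e]\ge1/2$ in a $W$-neighbourhood of $u_*$.

\textbf{Part 2. Minimizers over small balls.}
Let $u_t=u_*+w$ attain the minimum in the definition of $\delta(t)$. We may assume that $\tau:=\|w\|>0$. Both $u_*$ and $u_t$ are feasible, so
\begin{equation}\label{eq:tangent}
  |\I_1'(u_t)[w]|\le C\tau^2.
\end{equation}
If $\I_1'(u_t)$ were a multiple of $\langle w,\cdot\rangle$, its norm would be at most $C\tau$, which is impossible for small $t$. Hence there are $\lambda\in\R$ and $\mu\ge0$ with
\begin{equation}\label{eq:ball}
  \I_0'(u_t)+\lambda\I_1'(u_t)+\mu\langle w,\cdot\rangle=0.
\end{equation}
Put $\nu=\lambda-\lambda_*$. Subtracting the KKT equation at $u_*$ shows that the functional $\mu\langle w,\cdot\rangle+\nu\I_1'(u_t)$ has norm at most $C\tau$. Evaluating it at $e$ gives $|\nu|\le C(1+\mu)\tau$. Evaluating it at $w$ and using \eqref{eq:tangent} gives $\mu\le C(1+|\nu|)$. Thus $|\nu|\le C\tau$ for small $t$.

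The same subtraction yields
\[
  (1+\mu)\Delta w=w\int_0^1(V+\lambda_*G)_{uu}(u_*+sw,x)\,ds+\nu G_u(u_*+w,x).
\]
By \eqref{eq:Linfty},
\begin{equation}\label{eq:wsup}
  \|w\|_\infty\le C\tau,
\end{equation}
and $w$ is smooth in $E$. Recall that $|u_*|_n<\infty$. If $|w|_j\le C\tau$, the equation gives $|\Delta w|_j\le C\tau$, and for $j<n$ Lemma~\ref{lem:green} then gives $|w|_{j+1}\le C\tau$. By induction $|\Delta w|_n\le C\tau$, and so
\begin{equation}\label{eq:coeff}
  |\widehat w(k)|\le C\tau\,|k|^{-2}\Pi(k)^{-1}.
\end{equation}
If $n\le3$, it follows that $\|w\|_M\le C\tau$. For small $t$ inequality \eqref{eq:Mlocal} applies to $w$, and $\delta(t)=0$.

\textbf{Part 3. A feasible approximation for $n\ge4$.}
Let $\theta>0$ be a small constant, and define $N$ by $\tau^2\Lambda(N)=\theta$. By \eqref{eq:coeff} and Lemma~\ref{lem:cross} we can fix $\theta$ so that for all small $t$ there is $w_N\in M$ with
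\[
  \|w_N\|_M\le r/4,\qquad\|w-w_N\|\le\varepsilon:=1/N.
\]
Note that $\varepsilon/\tau\to0$ as $\tau\to0$. Let $K\ge1$ be a constant to be chosen, and put $y_0=(1+K\varepsilon/\tau)w_N$. For $t$ small depending on $K$, the vector $y_0-w$ differs from $(K\varepsilon/\tau)w$ by at most $2\varepsilon$ in $W$. By \eqref{eq:tangent},
\[
  |\I_1(u_*+y_0)|\le C(K\varepsilon\tau+\varepsilon+K^2\varepsilon^2)\le C_1\varepsilon,
\]
where $C_1$ does not depend on $K$. Hence there is $s$ with $|s|\le2C_1\varepsilon$ such that $u_*+y$ is feasible for $y=y_0+se$. Moreover,
\[
  \langle w,y-w\rangle\ge\big(K-2-2C_1\|e\|\big)\varepsilon\tau.
\]
Fix $K$ so that the right-hand side is nonnegative. For small $t$ we have $\|y\|_M\le r$ and $\|y-w\|\le C\varepsilon$. Expand $\I_0+\lambda\I_1$ at $u_t$, and use \eqref{eq:Mlocal} and \eqref{eq:ball}:
\[
  \I_0(u_*)\le\I_0(u_*+y)\le\I_0(u_t)-\mu\langle w,y-w\rangle+C\|y-w\|^2\le\I_0(u_t)+CN^{-2}.
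\]
Here $N^{-2}=\exp(-2\theta/\tau^2)$ if $n=4$, and $N^{-2}=C\tau^{p_n}$ if $n\ge5$. Since $\tau\le t$, the theorem follows.
\end{proof}

\begin{remark}
Some restriction on the way the integrand depends on $\nabla u$ is needed, already for $n=2$. Take the constraint $\int_Eu=0$ and $\I_0(u)=\int_E(\frac12|\nabla u|^2-b(\nabla u))$, where $b\in C_0^\infty(\R^2)$ is supported away from the coordinate axes. For $u\in M$ one has $\int\sup_{x_2}(D_1u)^2dx_1\le2\|u\|\,\|u\|_M$, and likewise with the variables exchanged. Hence
\[
  \int_Eb(\nabla u)\le C\int_E(D_1u)^2(D_2u)^2\le C\|u\|^2\|u\|_M^2 .
\]
By Lemma~\ref{lem:linear}, $(0,0)$ is a strict local minimum of $\AL(\cdot,c)$ for large $c$. We can choose $b$ so that $\I_0(\psi)<0$ for some feasible $\psi\in C_0^\infty(E)$. The functions $\rho\psi(x/\rho)$ then show that $\delta(t)\ge\varkappa t^2$ for small $t$.
\end{remark}

\section{Lower bounds on the defect}\label{sect:lower}

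\subsection{An obstruction at a vertex}

Functions in $M$ decay at the vertex $0$ at least like $|x|^{n/2}$. A solution of an equation whose right-hand side does not vanish there cannot decay faster than $|x|^2$. The next lemma makes this conflict quantitative.

\begin{lemma}\label{lem:vertex}
Let $n\ge4$, and let $\varphi\in W$ solve $-\Delta\varphi+q\varphi=f$, where $q\in L^\infty(E)$, $f\in C(\overline E)$ and $f(0)\ne0$. Then for all $R\ge1$ and all $y\in M$ with $\|y\|_M\le R$ one has
\[
  \|\varphi-y\|^2\ge
  \begin{cases}\varkappa\exp(-CR^2),&n=4,\\ \varkappa R^{2-p_n},&n\ge5.\end{cases}
\]
In particular, $\varphi\notin M$.
\end{lemma}

\begin{proof}
Fix a nonnegative $\chi\in C_0^\infty((1,2)^n)$ with integral one. Put $\chi_\rho(x)=\rho^{-n}\chi(x/\rho)$ and $\psi_\rho=-\Delta\chi_\rho+q\chi_\rho$. There is $\rho_0\in(0,1)$ such that
\[
  \Big|\int_E\varphi\psi_\rho\Big|=\Big|\int_Ef\chi_\rho\Big|\ge\frac{|f(0)|}2\qquad\forall\rho\le\rho_0 .
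\]
One integration by parts gives $|\int_E(\varphi-y)\psi_\rho|\le C\rho^{-(n+2)/2}\|\varphi-y\|$. Write $y=\A v$, so that $\|v\|_2\le R$. On the support of $\psi_\rho$ we have $|y|\le\int_{(0,2\rho)^n}|v|$, and $\|\psi_\rho\|_1\le C\rho^{-2}$. Therefore
\begin{equation}\label{eq:vertex}
  1\le C\rho^{-(n+2)/2}\|\varphi-y\|+C\rho^{-2}\int_{(0,2\rho)^n}|v|\qquad\forall\rho\le\rho_0 .
\end{equation}
If $n\ge5$, the last term is at most $CR\rho^{(n-4)/2}$. Taking $\rho=\varkappa R^{-2/(n-4)}$ with $\varkappa$ small gives $\|\varphi-y\|^2\ge\varkappa R^{-2(n+2)/(n-4)}=\varkappa R^{2-p_n}$.

If $n=4$, average \eqref{eq:vertex} over $\rho_j=2^{-j}\rho_0$, $1\le j\le J$. The functions $f_j=\rho_j^{-2}\mathbf 1_{(0,2\rho_j)^4}$ satisfy $\int f_if_j=16\cdot4^{-|i-j|}$, so their average has $L^2$ norm at most $C/\sqrt J$. Thus
\[
  1\le C8^J\|\varphi-y\|+CR/\sqrt J .
\]
It remains to take for $J$ the integer part of a large multiple of $R^2$.
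\end{proof}

\begin{remark}
The restriction $n\le3$ in Proposition~\ref{prp:KKT} cannot be relaxed. The unique minimizer of $\frac12\|u\|^2$ on $W$ subject to $\int_Eu=1$ has a nonzero constant Laplacian. For $n\ge4$ it does not belong to $M$. By Lemma~\ref{lem:linear}, $\AL(\cdot,c)$ then has no global minimizer for any large $c$.
\end{remark}

\subsection{False local minima}

We now arrange for all KKT points to lie in $M$, while the only degenerate direction at one of them is a function $\varphi$ as in Lemma~\ref{lem:vertex}.

\begin{theorem}\label{thm:lower}
Let $n=4$, or let $n\ge5$ and let $p\ge p_n$ be an integer. There is a problem \eqref{prob} satisfying (A), with $\overline u=0$, $\zeta=0$ and $G(u,x)=h(x)u$, that has the following properties:
\begin{enumerate}
\item it has a global solution and satisfies (D1)--(D4), and $\AL$ is globally exact;
\item $(0,0)$ is a strict regular local minimum of $\AL(\cdot,c)$ for all large $c$;
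\item for all small $t$ the defect of $u_*=0$ satisfies
\[
  e^{-C/t^2}\le\delta(t)\le e^{-\varkappa/t^2}\quad(n=4),\qquad
  \varkappa t^p\le\delta(t)\le Ct^p\quad(n\ge5).
\]
\end{enumerate}
For $n\ge5$ the functions $V$ and $h$ are real analytic.
\end{theorem}

\begin{proof}
Let $U(x)=\prod_i\sin x_i$, so that $-\Delta U=nU$ and $0<U\le1$ in $E$. Put $Q_0(u)=\|u\|^2-n\|u\|_2^2$. By \eqref{eq:norms},
\begin{equation}\label{eq:gap}
  Q_0(sU+z)=Q_0(z)\ge\frac3{n+3}\|z\|^2\qquad\text{if }\int_EzU=0.
\end{equation}

\textbf{Part 1. The nonlinearity.}
For a small $\vartheta>0$ define
\[
\begin{aligned}
  m&=p-2,&\sigma(u)&=\vartheta^{-1}\tanh(\vartheta u^m)&&\text{if }n\ge5,\\
  m&=2,&\sigma(u)&=\vartheta^{-1}\tanh\big(\vartheta u^2e^{-\vartheta/u^2}\big)&&\text{if }n=4,
\end{aligned}
\]
with $\sigma(0)=0$. The function $\sigma$ is smooth and has the parity of $m$. On $(0,\infty)$ it is increasing and $0<\sigma(u)\le u^m$. Both $\sigma$ and $u\sigma'$ are bounded, and $\sigma\to u^m$ in $C^1_{\rm loc}(\R)$ as $\vartheta\to0$. Put
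\[
  \beta_a=\sigma\,(a-\sigma),\qquad
  a_0=\frac{\int_E\sigma(U)^2U^2}{\int_E\sigma(U)U^2}\in(0,1),\qquad
  B(s)=\int_E\beta_{a_0}(sU)U^2 .
\]
Let $Z=\{1\}$ if $m$ is odd, and $Z=\{1,-1\}$ if $m$ is even. We claim that for small $\vartheta$
\begin{equation}\label{eq:B}
  \{s\ne0\mid B(s)=0\}=Z,\qquad B'\ne0\text{ on }Z,\qquad\limsup_{|s|\to\infty}B(s)<0.
\end{equation}
By the choice of $a_0$ we have $B(1)=0$. As $\vartheta\to0$, the number $a_0$ has a positive limit, and $B(s)\to s^m(1-s^m)\int_EU^{2m+2}$ in $C^1_{\rm loc}$. If $s>0$ and $s^m<a_0$, the integrand of $B$ is positive. If $s\ge T$ and $\sigma(T/2)\ge1$, then
\[
  B(s)\le\frac14\int_EU^2-\sigma(T/2)\big(\sigma(T/2)-1\big)\int_{\{U\ge1/2\}}U^2.
\]
This is at most $-1$ for a fixed large $T$ and all small $\vartheta$. On the remaining compact interval the $C^1$ convergence leaves only one zero, which is simple. For even $m$ the function $B$ is even. For odd $m$ it is negative and increasing on $(-\infty,0)$. This proves \eqref{eq:B}. From now on $\vartheta$ is fixed.

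\textbf{Part 2. The problem.}
Let $\varepsilon>0$ be small and $|a-a_0|\le a_0/2$. Until the end of Part~5, constants do not depend on $\varepsilon$ or $a$. Define
\begin{gather*}
  g(u)=u\beta_a(u),\qquad b(x)=\beta_a(U(x)),\qquad
  \overline b=\frac{\int_EbU^2}{\int_EU^2}=(a-a_0)\frac{\int_E\sigma(U)U^2}{\int_EU^2},\\
  V(u,x)=\frac{\varepsilon b(x)-n}2\,u^2-\varepsilon\int_0^ug(s)\,ds,\qquad
  h=(b-\overline b)U+\cos x_1 .
\end{gather*}
The function $g$ is Lipschitz and $g(0)=0$. Assumption (A) holds, and the data are analytic if $n\ge5$. Under the reflection $x_1\mapsto\pi-x_1$ the functions $U$ and $b$ are even and $\cos x_1$ is odd. Hence $\int_EhU=0$. Also $h(0)=1$.

Let $Y=\{u\in W\mid\int_Ehu=0\}$ be the feasible set, and let $Y_0=\{z\in Y\mid\int_EzU=0\}$. Then $Y=\R U\oplus Y_0$.

We shall use the following estimate three times. Suppose that $u=sU+z$ with $z\in Y_0$ solves $-\Delta u-nu+\lambda h=\varepsilon f$, where $|f|\le C|u|$ pointwise. Then, for small $\varepsilon$,
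\begin{equation}\label{eq:close}
  \|z\|+\|z\|_\infty\le C_1\varepsilon|s|.
\end{equation}
Indeed, testing with $z$ and using \eqref{eq:gap} gives $\|z\|\le C\varepsilon|s|$. We have $\int_EhU\cos x_1=\int_EU\cos^2x_1>0$, so testing with $U\cos x_1$ gives $|\lambda|\le C\varepsilon|s|$. Thus $|\Delta z|\le C(|z|+\varepsilon|s|)$, and \eqref{eq:Linfty} applies.

\textbf{Part 3. The degenerate direction.}
The second variation of $\I_0$ at zero is $Q(u)=Q_0(u)+\varepsilon\int_Ebu^2$. For small $\varepsilon$ it is uniformly coercive on the orthogonal complement of $U$. For $z\in Y_0$,
\[
  Q(U+z)=\varepsilon\overline b\,\|U\|_2^2+2\varepsilon\int_EbUz+Q(z).
\]
The minimum of this expression over $Y_0$ equals $\varepsilon\overline b\|U\|_2^2+O(\varepsilon^2)$ and is continuous in $a$. By the intermediate value theorem we can fix $a=a_0+O(\varepsilon)$ so that the minimum is zero. Then $\overline b=O(\varepsilon)$.

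Let $\varphi=U+z_0$ be the minimizer. It is $Q$-orthogonal to $Y_0$ and to itself, hence to all of $Y$. Consequently,
\begin{equation}\label{eq:Q}
  Q(s\varphi+z)=Q(z)\ge\varkappa\|z\|^2\qquad\forall s\in\R,\ z\in Y_0,
\end{equation}
and for some $\nu\in\R$
\begin{equation}\label{eq:phi}
  -\Delta\varphi+(\varepsilon b-n)\varphi=\nu h .
\end{equation}
By \eqref{eq:close} we have $\|\varphi-U\|_\infty\le C_1\varepsilon$.

We claim that $\nu\ne0$. Suppose that $\nu=0$. The part of $\varphi$ that is odd under the reflection then solves \eqref{eq:phi} and is orthogonal to $U$, so it vanishes by coercivity. Thus $\int_E\varphi\cos x_1=0$. Testing \eqref{eq:phi} with $U$ gives $\int_EbU\varphi=0$. Hence $0=\int_Eh\varphi=-\overline b\|U\|_2^2$, so $Q(U)=0$. By \eqref{eq:Q} this forces $\varphi=U$. But then \eqref{eq:phi} gives $b\equiv0$, which is false. Therefore $\nu h(0)\ne0$, and Lemma~\ref{lem:vertex} applies to $\varphi$.

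Fix $s_0>0$ with $\sigma(2s_0)\le a_0/4$. We show that for small $\varepsilon$
\begin{equation}\label{eq:sign}
  \Big|\int_Eg(u)\varphi\Big|\ge\varkappa|s|\,\sigma(|s|/2)\quad\text{if }0<|s|\le s_0\text{ and }\|u/s-U\|_\infty\le C_1\varepsilon,
\end{equation}
and that the integral is positive for $s>0$. We may assume that $C_1\varepsilon\le1/4$. Then $a_0/4\le a-\sigma(u)\le2a_0$. On $\{U>C_1\varepsilon\}$ both $u/s$ and $\varphi$ are positive, so $g(u)\varphi$ has a constant sign there, positive if $s>0$. On $\{U\ge3/4\}$ its modulus is at least $\varkappa|s|\sigma(|s|/2)$. On $\{U\le C_1\varepsilon\}$ we have $|u|\le|s|/2$ and $|\varphi|\le2C_1\varepsilon$, so its modulus is at most $C\varepsilon|s|\sigma(|s|/2)$. This proves \eqref{eq:sign}.

\textbf{Part 4. The KKT points.}
They are the solutions $(u,\lambda)\in Y\times\R$ of
\begin{equation}\label{eq:EL}
  -\Delta u-nu+\lambda h=\varepsilon\big(g(u)-bu\big).
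\end{equation}
The pairs $(sU,0)$ with $s\in Z\cup\{0\}$ are solutions. Let us check that for small $\varepsilon$ there are no others.

Write a solution as $u=sU+z$ with $z\in Y_0$. Estimate \eqref{eq:close} holds for it, so $s=0$ implies $u=0$. Let $s\ne0$. Testing \eqref{eq:EL} with $\varphi$ gives $\int_Eg(u)\varphi=0$, and so $|s|>s_0$ by \eqref{eq:sign}. Testing with $U$, and using \eqref{eq:close}, $a-a_0=O(\varepsilon)$ and $\overline b=O(\varepsilon)$, gives
\[
  0=\int_E\big(g(u)-bu\big)U=sB(s)+O(\varepsilon|s|).
\]
By \eqref{eq:B}, the number $s$ lies in any prescribed neighbourhood of $Z$ once $\varepsilon$ is small. For even $m$ equation \eqref{eq:EL} is odd in $(u,\lambda)$, so we may assume that $s$ is near $1$.

Subtract from \eqref{eq:EL} the same equation for $(U,0)$. Since $g$ is Lipschitz, \eqref{eq:close} applies to $u-U=(s-1)U+z$ and gives $\|z\|\le C_1\varepsilon|s-1|$. Testing the difference with $U$, we get
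\[
  0=\int_E\big(g(u)-g(U)-b(u-U)\big)U=sB(s)+O(\varepsilon|s-1|).
\]
Since $B(1)=0$ and $B'(1)\ne0$, it follows that $s=1$, and then $z=0$. In all cases \eqref{eq:EL} gives $\lambda=0$. As $U\in M$, condition (D1) holds.

\textbf{Part 5. Exactness.}
By \eqref{eq:B}, for small $\varepsilon$ we have
\[
  \I_0(sU)=-\varepsilon\int_0^s\tau\big(B(\tau)+O(\varepsilon)\big)d\tau\ge\varepsilon(\varkappa s^2-C).
\]
For any $z\in W$ orthogonal to $U$, inequality \eqref{eq:gap} then gives
\[
  \I_0(sU+z)\ge\varkappa\|z\|^2+\varepsilon\big(\varkappa s^2-C-C|s|\,\|z\|-C\|z\|^2\big).
\]
So $\I_0$ is coercive on $W$ when $\varepsilon$ is small. This yields (D2) and the existence of a global solution. Condition (D3) holds because $\nabla\hI_1$ is a nonzero constant. Every global solution is a KKT point and so lies in $M$. Lemma~\ref{lem:linear} now gives (D4) and global exactness. From now on $\varepsilon$ is fixed.

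\textbf{Part 6. Zero is a strict local solution in $M$.}
Let $y\in Y\cap M$ and $0<\|y\|_M\le r$. Write $y=s\varphi+z$ with $z\in Y_0$. Then $|s|+\|y\|_\infty\le Cr$. Pointwise, $|\int_0^yg|\le Cy^2\sigma(|y|)$. Since $\varphi$ is bounded, we have $|y|\le C|z|$ where $|z|\ge|s|$, and $|y|\le C|s|$ elsewhere. With \eqref{eq:Q} this gives
\[
  \I_0(y)\ge\big(\varkappa-C\sigma(Cr)\big)\|z\|^2-Cs^2\sigma(C|s|).
\]
Let $r$ be small. If $s=0$, then $\I_0(y)>0$. Otherwise apply Lemma~\ref{lem:vertex} to $y/s$ with $R=Cr/|s|\ge1$. For $n\ge5$ we obtain
\[
  \I_0(y)\ge\varkappa r^{2-p_n}|s|^{p_n}-C|s|^p,
\]
and for $n=4$
\[
  \I_0(y)\ge\varkappa s^2e^{-Cr^2/s^2}-Cs^4e^{-\varkappa/s^2}.
\]
The constants do not depend on $r$. Since $|s|\le Cr$ and $p\ge p_n>2$, both right-hand sides are positive for small $r$. Thus $\I_0(y)>0=\I_0(0)$, and the second statement follows from Lemma~\ref{lem:linear}.

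\textbf{Part 7. The defect.}
The points $s\varphi$ are feasible. By \eqref{eq:Q} and \eqref{eq:sign}, for $0<s\le s_0$,
\[
  \I_0(s\varphi)=-\varepsilon\int_0^s\!\!\int_Eg(\tau\varphi)\varphi\,dx\,d\tau\le-\varkappa s^2\sigma(s/4).
\]
Hence $\delta(t)\ge\varkappa t^2\sigma(\varkappa t)$ for small $t$. Conversely, the minimizer $w$ in the definition of $\delta(t)$ satisfies $\|w\|_\infty\le Ct$ by \eqref{eq:wsup}, and $Q(w)\ge0$. Hence $\delta(t)\le Ct^2\sigma(Ct)$. The third statement now follows from the definition of $\sigma$.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} together give the following result.

\begin{corollary}
Among the problems \eqref{prob} that satisfy (A), false local minima of the augmented Lagrangian occur if and only if $n\ge4$. For $p\in\N$, a regular local minimum with $\delta(t)\ge\varkappa t^p$ for all small $t$ occurs if and only if $n\ge5$ and $p\ge p_n$. Both statements remain true among the problems that also have a global solution and satisfy (D1)--(D4).
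\end{corollary}

The least integer order of decrease that can be hidden is therefore as follows.
\[
\begin{array}{c|cccccc}
  n&5&6&7&8,\,9&10,\ldots,15&\ge16\\\hline
  p&16&10&8&7&6&5
\end{array}
\]

\begin{remark}
(i) The exponent $p_n$ in Theorem~\ref{thm:upper} is attained whenever it is an integer, that is, for $n\in\{5,6,7,8,10,16\}$. For the other $n\ge5$ we have shown only that the best real exponent lies between $p_n$ and $\lceil p_n\rceil$.

\noindent(ii) The function $\varphi$ has a bounded Laplacian, so odd reflection and interior regularity give $\varphi\in C^1(\overline E)$. Thus the false minimum in Theorem~\ref{thm:lower} is not a local solution of \eqref{prob} even in the $C^1$ norm.
\end{remark}

\section*{Appendix. The proof of Lemma~\ref{lem:green}}

Put $\gamma=1-1/n$. Call $\psi\in C^1(0,\pi)$ admissible if $\psi$ and $d^\gamma\psi'$ are bounded. For $K\in L^1(0,\pi)$ let $[K]$ be the infimum of $\int_0^\pi(|K^0|+|K^1|d^{-\gamma})$ over all pairs $K^0,K^1$ such that
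\[
  \int_0^\pi K\psi=\int_0^\pi(K^0\psi+K^1\psi')\qquad\text{for every admissible }\psi.
\]
Let $J\subset\{1,\ldots,n\}$. Using such representations successively in the variables $y_i$, $i\in J$, together with Fubini's theorem, we obtain
\begin{equation}\label{eq:tensor}
  \Big|\int_Ef(y)\prod_{i=1}^nK_i(y_i)\,dy\Big|\le|f|_{|J|}\prod_{i\in J}[K_i]\prod_{i\notin J}\|K_i\|_1 .
\end{equation}
Since $\gamma<1$, admissible functions have boundary values. One has
\[
  \psi(0)=\frac1\pi\int_0^\pi\psi(y)\,dy-\int_0^\pi\Big(1-\frac y\pi\Big)\psi'(y)\,dy,
\]
and there is a similar formula for $\psi(\pi)$. Integration by parts therefore gives
\begin{equation}\label{eq:parts}
  [H']\le C\big(|H(0)|+|H(\pi)|\big)+\int_0^\pi|H|\,d^{-\gamma}\qquad\forall H\in C^1[0,\pi].
\end{equation}
In particular, $[\sin ky]\le C/k$ for $k\in\N$. With \eqref{eq:tensor} this proves the second inequality of the lemma.

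For the first inequality, let $S_\tau(x,y)$ be the Dirichlet heat kernel of $(0,\pi)$, so that
\[
  \Gamma f(x)=\int_0^\infty\!\!\int_Ef(y)\prod_{i=1}^nS_\tau(x_i,y_i)\,dy\,d\tau .
\]
Let $H_\tau$ be the Neumann heat kernel for $\tau\le1$, and the Neumann heat kernel minus $1/\pi$ for $\tau>1$. The eigenfunction expansions show that $\partial_xS_\tau=-\partial_yH_\tau$. The method of images for $\tau\le1$ and these expansions for $\tau>1$ give
\[
  |S_\tau|+|H_\tau|+\tau^{1/2}|\partial_xS_\tau|\le Ce^{-\tau/2}\,\tau^{-1/2}e^{-(x-y)^2/(8\tau)} .
\]
Hence $\|S_\tau(x,\cdot)\|_1\le Ce^{-\tau/2}$ and $\|\partial_xS_\tau(x,\cdot)\|_1\le C\tau^{-1/2}e^{-\tau/2}$. For $y\in\{0,\pi\}$ we have
\[
  |H_\tau(x,y)|\le Ce^{-\tau/2}\tau^{-(1-\gamma)/2}d(x)^{-\gamma}.
\]
Furthermore,
\[
  \int_0^\pi|H_\tau(x,y)|\,d(y)^{-\gamma}dy\le Ce^{-\tau/2}d(x)^{-\gamma}.
\]
This is immediate for the part of the integral with $d(y)\ge d(x)/2$. On the remaining part $|x-y|\ge d(x)/2$, so $|H_\tau|\le Ce^{-\tau/2}/d(x)$, while $d^{-\gamma}$ has integral at most $Cd(x)^{1-\gamma}$ there. By \eqref{eq:parts},
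\[
  [\partial_xS_\tau(x,\cdot)]\le Ce^{-\tau/2}\big(1+\tau^{-1/(2n)}\big)d(x)^{-\gamma}.
\]

Clearly $\|\Gamma f\|_\infty\le C|f|_0$, and $\Gamma f$ is smooth in $E$. Let $\alpha\in\{0,1\}^n$ with $1\le|\alpha|\le j$. Apply \eqref{eq:tensor}, taking for $J$ the support of $\alpha$ with one index removed. This yields
\[
  |D^\alpha\Gamma f(x)|\le C|f|_{j-1}\prod_{i\in J}d(x_i)^{-\gamma}\int_0^\infty\tau^{-1/2}\big(1+\tau^{-1/(2n)}\big)^{n-1}e^{-n\tau/2}\,d\tau .
\]
The integral converges because $\frac12+\frac{n-1}{2n}<1$. The bounds on the integrand are locally uniform in $x$, which justifies differentiation under the integral sign. Since $d$ is bounded, $|\Gamma f|_j\le C|f|_{j-1}$. \qed

\end{document}
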